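# Exact tests by adaptive multilevel splitting, at nearly optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel splitting estimates very small tail probabilities, but a decision based on its output has no guaranteed error rate unless the Markov kernel is known to mix. We turn adaptive splitting into a test that has such a guarantee. The test uses the observed data, a score, and a kernel that is reversible for the null law. It needs no sample from that law and chooses its own levels. Its p-value is valid for every reversible kernel and every number of particles. If the kernel has spectral gap $\gamma$ on the level sets, and under two quantitative conditions on the score and on the law of the data, this p-value also lies, with high probability, within a factor $e^\sigma$ of the true one, down to a floor $\alpha$. The cost is $\gamma^{-1}\log^2(1/\alpha)(\sigma^{-2}+\sigma^{-1})$, up to a factor polynomial in $\log\log(1/\alpha)$ and in the parameters of those two conditions. We prove a lower bound of this order for all valid tests. In an explicit range of small $\sigma$, the two bounds differ only by a constant.

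**Keywords** Rare event · Multilevel splitting · Exact Monte Carlo test · Reversible Markov chain · Fingerprinting · Watermarking

## 1 Introduction

A rare event probability is often computed in order to take a decision. An object $x$ is observed, a score $\Phi(x)$ is evaluated, and the hypothesis that $x$ was drawn from a law $\mu$ is rejected if
$$p_x=\mu\{y:\Phi(y)\ge\Phi(x)\}$$
is very small. This is the motivation of Cérou et al. (2012): a watermark detector should almost never fire on an unmarked content, and a fingerprint decoder should almost never accuse an innocent user.

Their adaptive splitting algorithm estimates $p_x$ by moving particles through nested level sets with a $\mu$-reversible kernel $K$. They analyze an idealized version in which the particles mix perfectly. The actual algorithm is now much better understood. Cérou and Guyader (2016) prove a central limit theorem, Bréhier et al. (2016) give unbiased variants, and Le Fay et al. (2026) bound the cost of related samplers under mixing assumptions. Splitting is used for accusations (Meerwald and Furon 2012) and for permutation p-values (Golikov et al. 2026).

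These results do not bound the probability of a false rejection when the mixing of $K$ is unknown. A better estimator would not help. We show that a procedure which sees only the score of the data needs of order $1/a$ draws from $\mu$ before it can validly reject at level $a$.

Monte Carlo tests (Barnard 1963) do come with a guarantee. Besag and Clifford (1989) extended them to Markov chains, with no mixing assumption, by starting the chain at the data. This line was continued by Chikina et al. (2017, 2020), Barber and Ramdas (2026) and Dombowsky et al. (2026); see Howes (2023) for a review. All these tests apply $K$ along a pattern chosen in advance, and their cost is at least of order $1/a$. Harrison (2012) obtains valid p-values by importance sampling. These can be much smaller, but they require a good proposal with computable weights.

We construct a test that has the guarantee of Besag and Clifford and the efficiency of splitting.

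- Its p-value is valid for every $\mu$, every $\Phi$ and every $\mu$-reversible $K$, although the levels are learned from the data under test (Theorem 1).
- Under a spectral gap on the level sets and two further conditions, stated in Sect. 3.2, it reproduces $p_x$ to a prescribed relative accuracy. The cost is quadratic in the logarithm of the smallest p-value sought (Theorem 2).
- This cost is optimal among all valid tests. The loss is a constant in an explicit range of high accuracies, and a power of a logarithmic parameter otherwise (Theorem 3).

Several ingredients are borrowed. Placing the data at a random position in a path is the serial method of Besag and Clifford (1989). Linking such paths across a sequence of distributions is due to Neal (2005). It is a relative of conditional sequential Monte Carlo (Andrieu et al. 2010) and of the reverse runs of Grosse et al. (2015). The weighted rank inequality appears in Harrison (2012). Using the successive states of a chain as particles goes back to Au and Beck (2001); see also Dau and Chopin (2022). Our levels are drawn by the exponential mechanism of McSherry and Talwar (2007). The correction for their dependence on the data resembles the reversibility checks of locally tuned samplers (Biron-Lattes et al. 2024; Bou-Rabee et al. 2024).

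Section 2 treats fixed levels and Sect. 3 adaptive levels. Section 4 gives the lower bounds, and Sect. 5 returns to watermarking and fingerprinting. The proofs are in the Appendix.

## 2 The fixed-levels test

### 2.1 Setting and notation

A *model* consists of a probability $\mu$ on a standard Borel space, a measurable real function $\Phi$, and a Markov kernel $K$ such that
$$\mu(dx)K(x,dy)=\mu(dy)K(y,dx).$$
Irreducibility is not required, and the score may have ties. A *call* to $K$ at $x$ returns a draw from $K(x,\cdot)$ together with its score. The cost of an algorithm is its number of calls.

A *test* is a randomized algorithm that receives $x$ and returns a number $P\in[0,1]$. It is *valid* if, in every model,
$$X\sim\mu\quad\Longrightarrow\quad \mathbb P(P\le a)\le a\quad\text{for all }a\in[0,1].$$

For $\ell\in[-\infty,\infty)$, put $A_\ell=\{\Phi\ge\ell\}$ and $p(\ell)=\mu(A_\ell)$. When $p(\ell)>0$, put
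$$\pi_\ell=\mu(\cdot\mid A_\ell),\qquad F_\ell(v)=\pi_\ell(\Phi\ge v).$$
The kernel $M_\ell$ on $A_\ell$ proposes a move with $K$, and stays in place if the proposal is outside $A_\ell$. It is reversible for the unnormalized measure $\mu_\ell=\mathbf 1_{A_\ell}\mu$.

Fix $N\ge1$. A *stage* at level $\ell$ is a path $(\xi_0,\dots,\xi_{2N})$ in $A_\ell$. Its *seed* is $\xi_0$, and its *particles* are the $\xi_i$ with $i\in I=\{N+1,\dots,2N\}$. Its empirical tail function is
$$\hat F(v)=\frac1N\,\#\{i\in I:\Phi(\xi_i)\ge v\}.$$

To *run* a stage from $z$ is to set $\xi_0=z$ and iterate $M_\ell$. To *plant* $z$ in a stage is to draw $i$ uniformly in $I$, set $\xi_i=z$, and iterate $M_\ell$ from $z$ independently to the left and to the right. Either operation costs $2N$ calls.

### 2.2 The algorithm

Let $-\infty=\ell_0\le\ell_1\le\dots\le\ell_n<\ell_{n+1}=+\infty$. Ordinary splitting, which we call the *forward run*, starts with a stage at level $\ell_0$. After stage $j$, it picks uniformly a particle of score at least $\ell_{j+1}$ and runs stage $j+1$ from it. It stops when there is no such particle. The test builds the same structure from the top down, starting at the data.

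**Algorithm 1**

*Parameters.* The number $N$ and the levels $\ell_1,\dots,\ell_n$.

*Initialization.* Given $x$, let $J$ be the index with $\ell_J\le\Phi(x)<\ell_{J+1}$. Set $z_J=x$.

*Iterations.* For $j=J$ down to $0$:

- Plant $z_j$ in a stage at level $\ell_j$, and let $\hat F_j$ be its empirical tail function.
- Let $z_{j-1}$ be the seed of this stage.

*Output.*
$$\hat P=Z_J\,\hat F_J(\Phi(x)),\qquad\text{where } Z_j=\prod_{i<j}\hat F_i(\ell_{i+1}).$$

### 2.3 Level and power

In a forward run, call a particle of stage $j$ *terminal* if its score is below $\ell_{j+1}$, and give it the weight $Z_j/N$. The total weight of the terminal particles of score at least $L$ is the usual splitting estimate $\hat p(L)$ of $p(L)$.

**Proposition 1** *Let the levels be fixed and let $X\sim\mu$. The following hold in every model.*

1. *$\mathbb P(\hat P\le a)\le a$ for all $a\in[0,1]$. If the particles tied with $X$ are counted in $\hat F_J(\Phi(X))$ with a common independent factor, uniform on $[0,1]$, then the output is exactly uniform on $[0,1]$.*
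2. *If $p(L)>0$ and the forward run starts from a draw of $\mu$, then*
$$\mathbb P\big(\hat P\le a\mid\Phi(X)\ge L\big)\ \ge\ \mathbb E\Big[\frac{\hat p(L)}{p(L)}\,\mathbf 1\{\hat p(L)\le a\}\Big].$$

Thus the test is powerful whenever the forward estimate is accurate. Poor mixing can only make it lose power.

## 3 The adaptive test

### 3.1 The algorithm

Good levels have to be learned. If the data are the only state available, the learned levels depend on the data, and Proposition 1 no longer applies.

We draw each level at random near an empirical median, from an explicit density. After running Algorithm 1, we compute how likely the planted system would have been to choose the same levels. One acceptance step based on this likelihood restores validity.

Let $\rho$ be a reference probability on $\mathbb R$ and let $\lambda>0$. For a tail function $F$, define the density
$$g_F(v)=\frac{\exp\{-\lambda(F(v)-\frac12)^2\}}{\int\exp\{-\lambda(F(u)-\frac12)^2\}\,\rho(du)}\ \le\ e^{\lambda/4}.$$
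When $F$ is empirical, $g_F$ is a step function with at most $N+1$ pieces.

**Algorithm 2**

*Parameters.* Integers $n,N\ge1$, the reference law $\rho$, and numbers $\lambda>0$ and $c\ge1$, all chosen without looking at the data.

*Initialization.* Apply $K$ to the data $x$ a total of $nN$ times. The result is the first seed. Set $\ell_0=-\infty$.

*Pilot iterations.* For $j=0,1,\dots$:

- Run a stage at level $\ell_j$ from the current seed. Let $\tilde F_j$ be its empirical tail function.
- Draw $v_{j+1}$ from $g_{\tilde F_j}\rho$, and set $\ell_{j+1}=\max(\ell_j,v_{j+1})$.
- If $\ell_{j+1}>\Phi(x)$ or $j+1=n$, set $k=j+1$ and leave the loop.
- Choose the next seed uniformly among the particles of score at least $\ell_{j+1}$. If there is none, return $P=1$.

*Planted iterations.* Run Algorithm 1 on $x$ with these levels. This gives $\hat F_0,\dots,\hat F_J$ and $\hat P$. Note that $k=\min(J+1,n)$.

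*Output.* Compute
$$q=\prod_{j<k}g_{\tilde F_j}(v_{j+1}),\qquad q'=\prod_{j<k}g_{\hat F_j}(v_{j+1}).$$
With probability $\min(1,cq'/q)$, return $P=\min(1,c\hat P)$. Otherwise return $P=1$.

The cost is at most $5(n+1)N$ on every execution.

### 3.2 Level and accuracy

**Theorem 1** *Algorithm 2 is valid for every choice of its parameters.*

For accuracy, fix a floor $\alpha\in(0,\frac12]$ and put $n=\lceil 8\log(1/\alpha)\rceil$. Let the data $X$ have law $\nu$, which need not be $\mu$. The assumptions concern only the levels in
$$\mathcal L=\{\ell\in[-\infty,\infty):\ p(\ell)\ge8^{-n},\ \nu(A_\ell)>0\}.$$

**(A1)** There is $\gamma\in(0,1]$ such that $\|M_\ell f\|_2\le(1-\gamma)\|f\|_2$ for all $\ell\in\mathcal L$ and all centered $f\in L^2(\pi_\ell)$.

**(A2)** There is $\beta\ge0$ such that $\rho\{v:\frac14\le F_\ell(v)\le\frac34\}\ge e^{-\beta}$ for all $\ell\in\mathcal L$.

**(A3)** There is $b\ge0$ such that $\nu(dx)\le e^b\,\mu(dx)/\max(p_x,\alpha)$.

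Assumption (A2) says that each level set can be roughly halved by a threshold that $\rho$ can find. If such a threshold always exists among the 64-bit floating-point numbers, the uniform law on those numbers gives $\beta\le45$.

Assumption (A3) holds with $b=0$ for every mixture of laws $\pi_L$ with $p(L)\ge\alpha$. On a countable space it also covers each fixed observation $x$ of positive mass, with $b\le\log(1/\mu(\{x\}))$.

**Theorem 2** *There is a universal constant $C$ with the following property. Assume (A1)–(A3), and let $\eta\in(0,\frac14]$ and $\sigma\in[\alpha,n]$. Put*
$$h=\beta+\log(n/\eta),\qquad\lambda=64h,\qquad c=e^{\sigma/2},$$
*and take*
$$N\ \ge\ \frac{C}{\gamma\eta^2}\left(\frac n{\sigma^2}+\frac{nh^3}{1+\sigma}+b\Big(h+\frac1\sigma\Big)\right).\tag{1}$$
*Then, with probability at least $1-\eta$, the output of Algorithm 2 satisfies*
$$e^{-\sigma}\ \le\ \frac{\max(P,\alpha)}{\max(p_X,\alpha)}\ \le\ e^{\sigma}.\tag{2}$$

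In particular, for every $a\ge e^\sigma\alpha$,
$$\mathbb P(P\le a)\ \ge\ \mathbb P(p_X\le e^{-\sigma}a)-\eta .$$
For small $\sigma$, the test therefore has nearly the power of the test that knows $p_X$. For fixed $\eta$ and bounded $b$, the cost is
$$O\!\left(\frac{\log^2(1/\alpha)}{\gamma}\Big(\frac1{\sigma^2}+\frac{h^3}{1+\sigma}\Big)\right).\tag{3}$$

**Remarks**

1. The idealized algorithm of Cérou et al. (2012) uses of order $\sigma^{-2}\log^2(1/\alpha)$ perfect samples to reach relative error $\sigma$. When $\sigma\le h^{-3/2}$, the cost (3) is this number multiplied by the relaxation time $1/\gamma$.
2. At the other extreme, take $\sigma=\delta\log(1/\alpha)$ with $\delta\in(0,1)$ fixed. Data with $p_X\le\alpha$ then receive a p-value at most $\alpha^{1-\delta}$, at cost $O(h^3\log(1/\alpha)/(\delta\gamma))$.
3. A wrong guess of $\gamma$, $\beta$ or $b$ never affects validity. One may also compute outputs $P_1,P_2,\dots$ with $N=2,4,\dots$ and report $\min(1,\min_i2i^2P_i)$ at any time. This is valid by the union bound.
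4. If a starting state independent of the data is available, the pilot can be run from it for all $n$ levels. Proposition 1 then applies, and the acceptance step is unnecessary.

## 4 Optimality

### 4.1 A lower bound for all valid tests

Let $0<\gamma\le1/196$ and $r\in[\frac12,\frac34]$. On $\{0,1,2,\dots\}$, take
$$\Phi(i)=i,\qquad\mu^{(r)}(i)=(1-r)r^i.$$
Let $K_r$ move up with probability $56\gamma r$, move down with probability $56\gamma$ when $i\ge1$, and otherwise stay in place.

Take the observation $x=k$ and the floor $\alpha=2^{-k}$. These models satisfy (A1) with gap $\gamma$, and (A3) with $b=\log4$. They satisfy (A2) with $\rho$ uniform on $\{1,\dots,k+1\}$ and $\beta=\log(k+1)$.

**Theorem 3** *Let $0<\sigma\le k/8$. Consider a valid test that makes at most $T$ calls to the kernel, at any states it likes. Suppose that on the observation $x=k$ it satisfies (2) with probability at least $3/4$, for every $r\in[\frac12,\frac34]$. Then*
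$$T\ \ge\ \frac{k^2}{3500\,\gamma}\Big(\frac1{\sigma^2}+\frac1\sigma\Big).$$

As a worst-case bound, (3) is therefore optimal up to a constant for $\alpha\le\sigma\le h^{-3/2}$, and up to a factor $O(h^3)$ for all $\alpha\le\sigma\le k/8$. In these models $h$ is of order $\log k$. We do not know whether the factor $h^3$ can be removed.

### 4.2 Two classes of tests that cannot reach this cost

Algorithm 2 starts from the observed state, and it steers the simulation by the score. Neither feature can be dropped.

**Proposition 2** *Consider a valid test that receives only the score $v$ of the data. It may draw at most $T$ times from $\mu$, and call $K$ as often as it likes at states it has already obtained. Then, in every model, for every $v$ and every $a$,*
$$\mathbb P(P\le a)\le e\,(T+1)\,a.$$

This applies to any test that compares $\Phi(x)$ with a threshold calibrated by such a simulation.

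Say that a test has a *fixed design* if it chooses a rooted tree independently of the data, places $x$ at the root, applies $K$ along each edge, and computes $P$ from the labelled tree. The Markov chain tests cited in the introduction are of this form.

Let $K^\circ(i,\cdot)=\frac12K_{1/2}(i,\cdot)+\frac12\mu^{(1/2)}$, where $K_{1/2}$ is defined with $\gamma=1/196$. This kernel satisfies (A1) with gap $1/392$.

**Proposition 3** *In the model $(\mu^{(1/2)},\Phi,K^\circ)$, observe $x=k$. Every valid fixed-design test with at most $T$ edges, where $T\ge1$ and $2^9T^2\le2^k$, satisfies*
$$\mathbb P\big(P\le2^{-14}T^{-2}\big)\le\tfrac14 .$$

Here $p_x=2^{-k}$. To come within a constant factor of it, a fixed-design test needs of order $2^{k/2}$ calls, whereas Algorithm 2 needs $O(k^2\log^3k)$.

## 5 Applications

The guarantees below follow from Theorem 1 alone. We do not verify (A1) in these examples, and we report no numerical experiments.

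### 5.1 Fingerprinting

In the code of Tardos (2003), condition on the secret biases, on the colluders' codewords and on the forged copy. The codeword of an innocent user then has a product Bernoulli law. The kernel of Cérou et al. (2012), which redraws a few randomly chosen bits, is reversible for this law.

Suppose there are $U$ users, and accuse those whose codeword receives $P\le\delta/U$ from Algorithm 2. The probability of accusing any innocent user is then at most $\delta$. This holds for every code length, every coalition and collusion strategy, and every score computed from the codeword, the biases and the forged copy.

### 5.2 Zero-bit watermarking

Write the secret key as $X/\|X\|$, where $X$ is a standard Gaussian vector independent of the unmarked content. Condition on the content, and let $\Phi$ be any detection statistic. Use the Gaussian kernel $x\mapsto(x+\tau W)/\sqrt{1+\tau^2}$, with $W$ standard Gaussian.

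The detector that fires when $P\le a$ has false alarm probability at most $a$, taken over the key and the detector's own randomness. No statistical model of the content is needed.

### 5.3 Composite hypotheses

Algorithm 2 never uses $\mu$. It is therefore valid simultaneously for all laws under which $K$ is reversible. This covers permutation tests, and conditional tests in which $K$ preserves a sufficient statistic. The moves need not connect the fiber, and the data may be its only known element.

## Appendix: Proofs

The *record* of stages $0,\dots,j$ is $R_j=(\xi^0,i_0,\dots,\xi^j,i_j)$, where $\xi^l$ is the path of stage $l$. In Algorithm 1, $i_l$ is the position of the planted point. In a forward run, $i_l$ is the position of the particle chosen as the next seed. We write $\mathbb E^\to$ for expectation in a forward run whose first seed has law $\mu$, and set $Z_j=0$ if stage $j$ is not reached.

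**Lemma 1** *Fix the levels and run Algorithm 1 on $X\sim\mu$. For each $j$ and each measurable $H\ge0$,*
$$\mathbb E\big[H(R_j)\,\mathbf 1\{J=j\}\big]=\mathbb E^\to\Big[\frac{Z_j}N\sum_{i\in I}\mathbf 1\{\Phi(\xi^j_i)<\ell_{j+1}\}\,H(\xi^0,i_0,\dots,\xi^j,i)\Big].$$

*Proof* By reversibility, the following two measures on paths coincide for each position $i$. In the first, $\xi_i$ has measure $\mu_\ell$ and the path is extended in both directions. In the second, $\xi_0$ has measure $\mu_\ell$ and the path is run forward.

On $\{J=j\}$, the planted point of stage $j$ has measure $\mathbf 1\{\Phi<\ell_{j+1}\}\mu_{\ell_j}$. We may therefore run stage $j$ from a seed of measure $\mu_{\ell_j}$, with the factor $N^{-1}\mathbf 1\{\Phi(\xi^j_{i_j})<\ell_{j+1}\}$.

The lower stages depend on stage $j$ only through this seed, which is the planted point of stage $j-1$. Its measure is $\mathbf 1\{\Phi\ge\ell_j\}\mu_{\ell_{j-1}}$, so the same exchange applies to stage $j-1$, and so on down to stage $0$.

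In the resulting measure, $\xi^0_0$ has law $\mu$ and every stage is run forward. Each $l<j$ contributes the factor $N^{-1}\mathbf 1\{\Phi(\xi^l_{i_l})\ge\ell_{l+1}\}$. This factor is $\hat F_l(\ell_{l+1})$ times the probability that the forward run selects $i_l$. The product of the numbers $\hat F_l(\ell_{l+1})$ is $Z_j$. □

**Lemma 2** *Consider a forward run with nondecreasing levels, which may be chosen during the run. The weights of the terminal particles sum to one. If a terminal particle of stage $j$ has score $v$, then $Z_j\hat F_j(v)=\hat p(v)$. The terminal particles whose score $v$ satisfies $\hat p(v)\le a$ have total weight at most $a$.*

*Proof* The terminal weight of stage $j$ is $Z_j-Z_{j+1}$, with $Z_0=1$ and $Z_{n+1}=0$. This gives the first claim.

Terminal particles of stages before $j$ have scores below $v$. Those of later stages have scores above $v$, and total weight $Z_{j+1}=Z_j\hat F_j(\ell_{j+1})$. Adding the contribution $Z_j(\hat F_j(v)-\hat F_j(\ell_{j+1}))$ of stage $j$ gives the second claim.

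For the third, suppose there are such particles and let $v$ be their smallest score. Their total weight is at most $\hat p(v)\le a$. □

*Proof of Proposition 1* By Lemmas 1 and 2, the pair $(X,\hat P)$ has the law of $(\xi,\hat p(\Phi(\xi)))$, where $\xi$ is a terminal particle of a forward run, drawn according to the weights. The inequality in part 1 follows from Lemma 2.

Tied terminal particles belong to the same stage. The randomized output is therefore the randomized probability integral transform of the weighted law of the scores. It is uniform conditionally on the run.

For part 2, on the event $\{\hat p(L)\le a\}$ every terminal particle of score at least $L$ gives an output at most $a$. These particles have total weight $\hat p(L)$. □

*Proof of Theorem 1* Let $a<1$. Fix $j\in\{0,\dots,n\}$ and put $k=\min(j+1,n)$. A vector $v\in\mathbb R^k$ determines the levels $\ell_1,\dots,\ell_k$. The event $\{J=j\}$ is $\{\ell_j\le\Phi(x)<\ell_{j+1}\}$, which depends only on $x$ and $v$.

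Let $\omega$ denote the paths and the seed selections of the pilot. Let $\mathsf P_{x,v}(d\omega)$ be their law when the levels are prescribed by $v$, restricted to the event that all $k$ stages are completed. This measure has mass at most one. On the event that the pilot is completed with $J=j$, the joint law of $(\omega,v)$ given $x$ is
$$q(\omega,v)\,\mathsf P_{x,v}(d\omega)\,\rho^{\otimes k}(dv).$$

Given $x$ and $v$, the planted run is independent of $\omega$. Moreover $q\min(1,cq'/q)\le cq'$, and $q'$ does not involve $\omega$. Integrating out $\omega$ gives
$$\mathbb P(P\le a,\ J=j)\ \le\ c\int\rho^{\otimes k}(dv)\ \mathbb E_v\big[q'\,\mathbf 1\{\hat P\le a/c\}\,\mathbf 1\{J=j\}\big],$$
where $\mathbb E_v$ refers to Algorithm 1 with $X\sim\mu$ and the fixed levels given by $v$.

Since $k-1\le j$, the factor $q'$ is a function of $v$ and of the record $R_j$. By Lemma 1, the right-hand side equals
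$$c\int\rho^{\otimes k}(dv)\ \mathbb E^\to_v\Big[q'\,\frac{Z_j}N\sum_{i\in I}\mathbf 1\big\{\Phi(\xi_i^j)<\ell_{j+1},\ Z_j\hat F_j(\Phi(\xi_i^j))\le a/c\big\}\Big].\tag{4}$$

Now consider the *adaptive forward run*. It starts from a seed of law $\mu$ and, after each stage $l<n$, draws $v_{l+1}$ from $g_{\hat F_l}\rho$. Its law up to stage $j$ and the draw of $v_k$ is obtained from the fixed-levels law by multiplying by $q'\,\rho^{\otimes k}(dv)$.

Hence (4) is $c$ times the expected weight, in this adaptive run, of the terminal particles of stage $j$ whose score $u$ satisfies $\hat p(u)\le a/c$. The adaptive run is the same experiment for every $j$. Summing over $j$ and applying Lemma 2, we get $\mathbb P(P\le a)\le c\cdot a/c=a$. □

*Proof of Theorem 2* Put
$$m=\gamma N,\qquad s=\frac{\min(\sigma,\eta/\lambda)}{100},\qquad B=32\,e^{b+\lambda/4},\qquad\kappa=Be^{-m}.$$
Given any absolute constant $\theta>0$, condition (1) with $C$ large enough implies
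$$\frac nm\le\theta\eta^2\min(\sigma,\sigma^2),\qquad\frac{n\lambda^2\log m}{m}\le\theta\eta^2(1+\sigma),\tag{5}$$
$$ms^2\ge\theta^{-1}\log(n/s),\qquad ms\ge\theta^{-1}(b+\lambda).\tag{6}$$

The first inequality of (5) is immediate. For the second, $(\log m)/m$ is decreasing and $m\ge m_1=Cnh^3/(\eta^2(1+\sigma))$, while $\log m_1\le\log C+5h$.

For (6) there are two cases.

- If $s=\sigma/100$, then $1/\sigma\ge\lambda$ and $\log(n/s)\le\log(100n/\alpha)\le3n$. Use the terms $n/\sigma^2$ and $b/\sigma$ of (1).
- Otherwise $\log(n/s)\le5h$. Use the terms $nh^3/(1+\sigma)\ge h^3/2$ and $bh$ of (1).

We take $\theta$ small enough for the finitely many numerical bounds below. In particular $\kappa\le e^{-m/2}\le1/m$.

**Two tools.** Let $\ell\in\mathcal L$, let $f\ge0$ belong to $L^2(\pi_\ell)$, and let $H$ be bounded. By (A1),
$$\|M_\ell^tf\|_2\le\|f\|_1+e^{-\gamma t}\|f\|_2,\qquad\int|M_\ell^tH-\pi_\ell H|\,f\,d\pi_\ell\le e^{-\gamma t}\|f\|_2\|H\|_\infty.\tag{7}$$
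By reversibility, a chain started with density $f$ has density $M_\ell^tf$ after $t$ steps.

We also use Hoeffding's inequality for Markov chains (León and Perron 2004; for general state spaces, Fan et al. 2021). For a stationary chain satisfying (A1), a function $\varphi$ with values in $[0,1]$, and $y>0$,
$$\mathbb P\Big(\Big|\sum_{i=1}^{N'}\big(\varphi(\xi_i)-\pi_\ell\varphi\big)\Big|>y\Big)\le2e^{-\gamma y^2/N'}.$$
Let $u\in(0,1]$ and $N'\le N$. Apply this inequality to the open and closed half-lines at a set of at most $2/u$ quantiles of the score, spaced by at most $u/2$ in probability. Monotonicity between the quantiles gives
$$\mathbb P\Big(\sup_v\Big|\sum_{i=1}^{N'}\big(\mathbf 1\{\Phi(\xi_i)\ge v\}-F_\ell(v)\big)\Big|>uN\Big)\le\frac8u\,e^{-mu^2/4}.\tag{8}$$
Taking $u^2=8(\log m)/m$ shows that a stationary stage satisfies
$$\mathbb E\|\hat F-F_\ell\|_\infty^2\le9(\log m)/m.\tag{9}$$

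Finally, write $F_j=F_{\ell_j}$ and $q^*=\prod_{j<k}g_{F_j}(v_{j+1})$. We shall compare both $q$ and $q'$ with $q^*$.

**Step 1: the pilot.** For the analysis, continue the pilot until $v_1,\dots,v_n$ have been drawn, whatever $\Phi(X)$ is. If it runs out of particles, draw the remaining $v_j$ from $\rho$.

Put $\tilde\Delta_j=\tilde F_j-F_j$. Call step $j$ *regular* if $\|\tilde\Delta_j\|_\infty\le s$ and $F_j(v_{j+1})\in[\frac18,\frac78]$. In that case $\ell_{j+1}=v_{j+1}$ and $\tilde F_j(\ell_{j+1})\ge\frac1{16}$. Let $\Omega_j$ be the event that all steps before $j$ are regular and $\ell_j\in\mathcal L$.

We claim that, on $\Omega_j$, the level and the seed of stage $j$ have joint measure
$$\rho_j(d\ell)\,f_\ell(y)\,\pi_\ell(dy)\qquad\text{with }\|f_\ell\|_2\le B.$$
Here $\rho_0=\delta_{-\infty}$, and $\rho_j=\rho$ for $j\ge1$.

For $j=0$, (A3) and (7) bound the norm by $1+e^b\alpha^{-1}e^{-nm}\le2$. Assume the claim for $j$, and let $\bar f_\ell=N^{-1}\sum_{i\in I}M_\ell^if_\ell$. By (7),
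$$\int\|\bar f_\ell\|_2\,\rho_j(d\ell)\le1+\kappa\le2.$$
The next level has density at most $e^{\lambda/4}$. At a regular step, each particle is selected with probability at most $16/N$. Also, for $v>\ell$, the restriction of $\pi_\ell$ to $A_v$ is $F_\ell(v)\pi_v$. So the new density at level $v$ is at most
$$16\,e^{\lambda/4}\int\mathbf 1\{\ell<v\}\,F_\ell(v)\,\bar f_\ell\ \rho_j(d\ell)\qquad\text{on }A_v.$$
Since $\|F_\ell(v)\bar f_\ell\|_{L^2(\pi_v)}\le\|\bar f_\ell\|_{L^2(\pi_\ell)}$, its norm is at most $32e^{\lambda/4}\le B$. This proves the claim.

The particles come after $N$ steps of the chain. Hence (7)–(9) give
$$\mathbb P\big(\Omega_j,\ \|\tilde\Delta_j\|_\infty>s\big)\le\frac8se^{-ms^2/4}+\kappa,\qquad\mathbb E\big[\|\tilde\Delta_j\|_\infty^2;\Omega_j\big]\le\frac{10\log m}m.$$

We have $|(\tilde F_j-\frac12)^2-(F_j-\frac12)^2|\le|\tilde\Delta_j|$, and $s\le1/64$. So on $\Omega_j\cap\{\|\tilde\Delta_j\|_\infty\le s\}$, assumption (A2) bounds the conditional probability that $F_j(v_{j+1})\notin[\frac18,\frac78]$ by
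$$\frac{e^{-8\lambda/64}}{e^{-\beta}\,e^{-5\lambda/64}}=e^{\beta-3h}\le(\eta/n)^3.$$

Sum over $j<n$ and use (6). Outside an event of probability $\eta/10$, every step taken at a level in $\mathcal L$ is regular. The vector $v=(v_1,\dots,v_n)$ is then *good*, by which we mean that $F_j(v_{j+1})\in[\frac18,\frac78]$ whenever $j<n$ and $\ell_j\in\mathcal L$.

For a good vector, $j\le J$ implies $\ell_j\in\mathcal L$ almost surely. Indeed $\nu(A_{\Phi(X)})>0$ almost surely, and $p(\ell_j)\ge8^{-j}$ by induction. In particular, outside the exceptional event the pilot does not return $P=1$, and $\log(q/q^*)\le W_1$, where
$$W_1=\Big|\sum_{j<k}\mathbf 1_{\Omega_j}\log\frac{g_{\tilde F_j}}{g_{F_j}}(v_{j+1})\Big|.$$

The event $\{j<k\}\cap\Omega_j$ is determined before $v_{j+1}$ is drawn. Given $X$ and the pilot up to that draw, the $j$th logarithm ranges in an interval of length $2\lambda\|\tilde\Delta_j\|_\infty$. Its conditional variance is therefore at most $\lambda^2\|\tilde\Delta_j\|_\infty^2$. Its conditional mean is a Kullback–Leibler divergence, which lies between $0$ and $\lambda^2\|\tilde\Delta_j\|_\infty^2/2$ by Hoeffding's lemma.

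With $V=10n\lambda^2(\log m)/m$, the martingale decomposition and (5) give
$$\mathbb EW_1\le\sqrt V+V\le\eta(1+\sigma)/40.\tag{10}$$

**Step 2: the levels are almost independent of the data.** Given the first seed $y$, the vector $v$ has a density $Q_v(y)\le e^{n\lambda/4}$ with respect to $\rho^{\otimes n}$. Given $X=x$, its density is $K^{nN}Q_v(x)$. By (7), (A3) and (6),
$$\iint\big|K^{nN}Q_v(x)-\mu(Q_v)\big|\,\nu(dx)\,\rho^{\otimes n}(dv)\le e^b\alpha^{-1}e^{-nm}e^{n\lambda/4}\le\eta/10.$$
The planted run depends on the pilot only through $v$. At an additional cost $\eta/10$ in probability, it is thus enough to analyze that run for a fixed good vector $v$, with $X\sim\nu$.

**Step 3: the planted run.** Fix a good $v$. Write $\pi_j=\pi_{\ell_j}$, $r_j=F_j(\ell_{j+1})$ and $\Delta_j=\hat F_j-F_j$. Only the indices with $\ell_j\in\mathcal L$ occur.

If $J<n$, then $p_X\ge p(\ell_{J+1})\ge p(\ell_J)/8$. If $J=n$, then $p(\ell_n)\le(7/8)^n\le\alpha$. In both cases
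$$p(\ell_J)\le8\max(p_X,\alpha).\tag{11}$$
By (A3), the measure of $X$ on $\{J=j\}$ therefore has density at most $8e^b$ with respect to $\pi_j$.

We claim that the measure of $z_j$ on $\{j\le J\}$ has a density of norm at most $B$ in $L^2(\pi_j)$. We argue by downward induction. The seed of stage $j+1$ is more than $N$ steps away from $z_{j+1}$. By (7), its density has norm at most $2$ in $L^2(\pi_{j+1})$. Its density with respect to $\pi_j$ then has norm at most $2/\sqrt{r_j}\le6$. Adding the part $\{J=j\}$ gives $6+8e^b\le B$, as claimed.

Using (7) again, for bounded $H\ge0$,
$$\mathbb E[H(z_j);\,j<J]\le\pi_{j+1}(H)+\kappa\|H\|_\infty\le8\,\pi_j(H)+\kappa\|H\|_\infty.\tag{12}$$
A stage in which a draw of $\pi_j$ is planted is stationary. So (8), (9) and (12) give
$$\mathbb P\big(j<J,\ \|\Delta_j\|_\infty>s\big)\le\frac{64}se^{-ms^2/4}+\kappa,\qquad\mathbb E\big[\|\Delta_j\|_\infty^2;\,j<J\big]\le\frac{73\log m}m.\tag{13}$$

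For the top stage, let $t=\lceil sN/8\rceil$ and condition on the planting position. At most $sN/2$ particles are at distance less than $t$ from $X$ along the path. The others form at most two stretches, each starting $t$ steps from $X$. Apply (7), and (8) with $u=s/4$, to each stretch. Summing over the values of $J$,
$$\mathbb P(\|\Delta_J\|_\infty>s)\le\frac{64}se^{-ms^2/64}+2(n+1)Be^{-ms/8}.$$
By (6), the event $G=\{\|\Delta_j\|_\infty\le s\text{ for all }j\le J\}$ has probability at least $1-\eta/10$.

Next, let $\varphi_j$ be deterministic functions bounded by $1$. Let $S_j$ be the average of $\varphi_j-\pi_j\varphi_j$ over the particles of stage $j$.

Suppose first that the planted point has law $\pi_j$. Summing the geometric series given by (A1) shows that $\mathbb ES_j^2\le2/m$. It also shows that the conditional mean of $S_j$ given the planted point has $L^2$ norm at most $2/m$.

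Now let $\mathcal F_j$ be generated by $X$ and the stages above $j$. By (12),
$$\mathbb E[S_j^2;\,j<J]\le\frac{20}m,\qquad\mathbb E\big[\,|\mathbb E(S_j\mid\mathcal F_j)|;\ j<J\big]\le\frac{20}m.$$
A martingale decomposition in decreasing order of $j$ gives
$$\mathbb E\Big|\sum_{j<J}S_j\Big|\le\sqrt{\frac{20n}m}+\frac{20n}m,\qquad\mathbb E\sum_{j<J}S_j^2\le\frac{20n}m.\tag{14}$$

**Step 4: accuracy of $\hat P$.** Take $\varphi_j=\mathbf 1\{\Phi\ge\ell_{j+1}\}/(8r_j)$. Then
$$\frac{Z_J}{p(\ell_J)}=\prod_{j<J}(1+8S_j).$$
On $G$ we have $|8S_j|\le\frac12$, so
$$\Big|\log\frac{Z_J}{p(\ell_J)}\Big|\le8\Big|\sum_{j<J}S_j\Big|+64\sum_{j<J}S_j^2.$$
By (14) and (5), the right-hand side has mean at most $\eta\sigma/40$. It exceeds $\sigma/4$ with probability at most $\eta/10$.

On $G$, (11) also gives
$$\big|p(\ell_J)\hat F_J(\Phi(X))-p_X\big|\le8s\max(p_X,\alpha),$$
and $1\pm8s$ lies in $[e^{-\sigma/4},e^{\sigma/4}]$. Outside the exceptional events, $\max(\hat P,\alpha)$ is thus within a factor $e^{\sigma/2}$ of $\max(p_X,\alpha)$. Since $\hat P\le1$ and $c=e^{\sigma/2}$, the value $\min(1,c\hat P)$ satisfies (2).

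**Step 5: the acceptance step.** Put
$$D_j=-\lambda\big[(\hat F_j-\tfrac12)^2-(F_j-\tfrac12)^2\big]=-\lambda\big[(2F_j-1)\Delta_j+\Delta_j^2\big].$$
Then $|D_j|\le\lambda\|\Delta_j\|_\infty$, and
$$\log\frac{q^*}{q'}=\sum_{j<k}\Big(-D_j(v_{j+1})+\log\int e^{D_j}g_{F_j}\,d\rho\Big).$$
On $G$, the term $j=J$, if present, is at most $2\lambda s\le\eta/50$.

For $j<J$, Hoeffding's lemma bounds the logarithm of the integral by $\int D_jg_{F_j}d\rho+\lambda^2\|\Delta_j\|_\infty^2/2$. The $j$th term is therefore at most $2\lambda S_j+\lambda^2\|\Delta_j\|_\infty^2$, where $S_j$ now corresponds to the function
$$\varphi_j(y)=\tfrac12\big(2F_j(v_{j+1})-1\big)\mathbf 1\{\Phi(y)\ge v_{j+1}\}-\tfrac12\int\big(2F_j(u)-1\big)\mathbf 1\{\Phi(y)\ge u\}\,g_{F_j}(u)\,\rho(du).$$
On $G$, we obtain $\log(q^*/q')\le W_2$, with
$$W_2=\frac\eta{50}+2\lambda\Big|\sum_{j<J}S_j\Big|+\lambda^2\sum_{j<J}\|\Delta_j\|_\infty^2.$$
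By (13), (14) and (5),
$$\mathbb EW_2\le\eta(1+\sigma)/40.\tag{15}$$

The acceptance step can be realized as the event $\{\log(q/q')\le\sigma/2+\Xi\}$, with $\Xi$ an independent standard exponential variable. Outside the events already excluded, a refusal forces $2W_i>\sigma/2+\Xi$ for $i=1$ or $i=2$. For $W\ge0$ independent of $\Xi$,
$$\mathbb P(2W>\sigma/2+\Xi)\le\mathbb E\min\big(1,(2W-\sigma/2)_+\big)\le\frac{2\,\mathbb EW}{1+\sigma/2}.$$
By (10) and (15), each of the two events has probability at most $\eta/10$. The second involves only $X$, $v$, the planted run and $\Xi$, so Step 2 applies to it.

We have excluded six contributions of at most $\eta/10$ each: the irregular steps of the pilot, the error of Step 2, the complement of $G$, the event of Step 4, and the two events above. The theorem follows. □

*Proof of Theorem 3* We first check the assumptions. Each restricted kernel $M_\ell$ is a translate of $K_r$. It stays in place with probability at least $1-98\gamma\ge\frac12$, so its spectrum is nonnegative.

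For a function $f$, put $d_i=f(i+1)-f(i)$. Young's convolution inequality gives
$$\sum_ir^i\big(f(i)-f(0)\big)^2\le\frac r{(1-\sqrt r)^2}\sum_ir^id_i^2.$$
The Dirichlet form of $K_r$ is $56\gamma r\sum_i\mu^{(r)}(i)d_i^2$. The gap is therefore at least $56\gamma(1-\sqrt r)^2\ge\gamma$, which is (A1). Raising an integer level by one multiplies the tail probability by $r$, which gives (A2). Finally $\mu^{(r)}(k)\ge r^k/4$ and $r^k\ge\alpha$, which gives (A3).

Take $r_0=\frac12$ and $r_1=\frac12e^{3\sigma/k}$. Then $r_1\le\frac34$ and $\delta=r_1-r_0\le2\sigma/k$. At any state, the Kullback–Leibler divergence between the two transition laws is at most their $\chi^2$ divergence, and hence at most
$$(56\gamma\delta)^2\Big(\frac1{28\gamma}+2\Big)\le144\gamma\delta^2.$$
By the chain rule, the divergence $\mathcal D$ of the law of the whole execution under $r_0$ from its law under $r_1$ satisfies
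$$\mathcal D\le576\,T\gamma\sigma^2/k^2.$$

Let $E=\{P\le e^\sigma\alpha\}$. The true p-values in the two models are $\alpha$ and $e^{3\sigma}\alpha$. By (2), $\mathbb P_{r_0}(E)\ge\frac34$ and $\mathbb P_{r_1}(E)\le\frac14$. Pinsker's inequality gives $\mathcal D\ge\frac12$.

Validity in the second model gives $\mu^{(r_1)}(k)\,\mathbb P_{r_1}(E)\le e^\sigma\alpha$, so that $\mathbb P_{r_1}(E)\le4e^{-2\sigma}$. For $\sigma\ge2$, the data processing inequality then yields
$$\mathcal D\ge\tfrac34(2\sigma-\log4)-\log2\ge\sigma/2.$$
In all cases $\mathcal D\ge(1+\sigma)/6$. Comparing the two bounds on $\mathcal D$ proves the theorem. □

*Proof of Proposition 2* Adjoin to the state space an absorbing point $*$ of score $v$. Put $w=1/(T+1)$ and $\mu'=(1-w)\mu+w\delta_*$. The kernel is reversible for $\mu'$.

Under $\mu'$, the data equal $*$ with probability $w$. Independently, a list of $T$ draws avoids $*$ with probability $(1-w)^T\ge1/e$. Given both events, the test behaves as it does in the original model on input $v$. Validity gives $w\,e^{-1}\,\mathbb P(P\le a)\le a$. □

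*Proof of Proposition 3* Write $\mu=\mu^{(1/2)}$, and put
$$D=\lceil\log_2(16T)\rceil,\qquad H=\{i\ge k-D\},\qquad w=\frac1{16T}.$$
Then $2^D\le32T$ and $\mu(H)\le w$.

Let $\mu'=(1-w)\,\mu(\cdot\mid H^c)+w\,\mu(\cdot\mid H)$. Obtain $K'$ from $K^\circ$ by suppressing the moves of $K_{1/2}$ between $H$ and $H^c$, and by replacing the fresh draws of $\mu$ with draws of $\mu'$. Then $K'$ is reversible for $\mu'$.

Couple the two labelled trees, both rooted at $k$. They can differ only in one of three ways.

- Some vertex at depth $D$ is reached without a fresh draw. This has probability at most $T2^{-D}\le\frac1{16}$.
- Two coupled fresh draws differ. This has probability at most $Tw=\frac1{16}$.
- In the original tree, a vertex reached at or after a fresh draw lies in $H$. Such a vertex has law $\mu$, so this has probability at most $T\mu(H)\le\frac1{16}$.

Now $\mu'(k)=w2^{-D-1}\ge2^{-10}T^{-2}$. By validity in the second model, the event $\{P\le2^{-14}T^{-2}\}$ has probability at most $\frac1{16}$ on input $k$. In the original model its probability is therefore at most $\frac1{16}+\frac3{16}=\frac14$. □
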